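\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\Ahat}{\hat{A}}
\newcommand{\Dmax}{D_{\rm max}}
\newcommand{\Dbar}{\overline{D}}
\newcommand{\rmax}{\rho_{\rm max}}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}

\title{Lossy Compression in Near-Linear Time:\\
A Short Proof via a Stopped Test Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the compression-complexity
theorem of Gioran and Kontoyiannis for their random-database algorithm
HYB. As in their work, the source is memoryless with known distribution,
the alphabets are finite, and the target distortion $D$ lies in the
nontrivial range. The optimal test channel is run until its accumulated
information density reaches a threshold, and the rest of the block is
filled with independent letters. Wald's identity shows that few letters
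are affected, and rejection sampling finds a word with the resulting
distribution in the database. The only concentration estimate needed is
a bound on a variance. It follows that, for small $\gamma>0$, HYB at rate
$R(D)+\gamma$ has expected distortion below $D$ whenever its sub-block
length is at least $T/\gamma^2$, for an explicit constant $T$. This gives
the original theorem, with the original sub-block length, and also its
companion on near-linear encoding time.
\end{abstract}

\noindent
{\small
{\bf Keywords --- }
Lossy data compression, rate-distortion theory, random database,
stopping time, Wald's identity, rejection sampling}

\section{Introduction}
\label{s:intro}

Random codes attain the rate-distortion function $R(D)$ of a memoryless
source \cite{shannon,berger}, but the search at the encoder takes time
exponential in the blocklength. Gupta, Verd\'{u} and Weissman (GVW)
\cite{gvw} quantified what can be gained by applying one short random code
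to successive sub-blocks of the message. For bounded distortion measures,
they showed that rate $R(D)+\gamma$ and distortion $D+\epsilon$ are
attainable in encoding time $(\lambda_1/\epsilon)^{\lambda_2/\gamma^2}$
per symbol. Gioran and Kontoyiannis \cite{gk} replaced the codebook by the
overlapping windows of a single random string. With sub-blocks of length
$\ell$, their algorithm, HYB, stores about $\ell$ times fewer symbols.
Their main result \cite[Theorem~2]{gk} is that, on finite alphabets, it
retains the GVW trade-off, with $\ell$ given by a specific
formula.\footnote{Numbered statements of \cite{gk} refer to the arXiv
version. That paper also treats a second algorithm, LLZ, which is not
considered here.}

The proof in \cite{gk} starts from inside the proof of a lemma of GVW. It
adapts their bound on the probability of excess distortion to a set of
disjoint windows, and then compares the resulting exponential terms with
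$\epsilon$. Other approaches to random coding are available, including the
finite-blocklength bounds of Kostina and Verd\'{u} \cite{kv} and the
likelihood encoder \cite{scp}. But any error estimate of the form
$2^{-c\ell\gamma^2}$ still leaves the task of comparing the exponent $c$
with the constant in the prescribed formula for $\ell$.

Our starting point is that no exponent is needed. When a block threatens
to use more information than the rate allows, it is enough to give up its
last few letters, rather than the whole block. We therefore stop the test
channel when its information density first reaches the mean value for a
full block. On average this sacrifices $O(\sqrt{\ell})$ letters, and so
adds $O(1/\sqrt{\ell})$ to the distortion. The extra rate $\gamma$, on the
other hand, lowers the distortion by a multiple of $\gamma$. Once
$\ell\gamma^2$ exceeds a constant the gain is larger than the loss, and the
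expected distortion is below $D$ itself (Theorem~1). The theorem of
\cite{gk} then follows by substitution, whatever the constant in the
formula for $\ell$ (Theorem~2), and so does their result on near-linear
complexity (Theorem~3).

The individual tools are known. The restriction to disjoint windows is
taken from \cite{gk}. The closest work to our Lemma~1 is that of Elkayam
and Feder \cite[Corollary~3 and Theorem~8]{ef}, who bound the average
distortion of a random code in terms of any channel whose likelihood ratio
is bounded. The last step of the lemma is a version of their bound, proved
by von Neumann's rejection sampling \cite{vn}; see \cite{hjmr} for the use
of rejection sampling in channel simulation. In \cite[Theorem~10]{ef} such
a channel is obtained by conditioning on the information density being
small, whereas we obtain it by stopping. Stopped sums of log-likelihood
ratios go back to Wald \cite{wald} and are standard in channel coding with
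feedback \cite{ppv}. We have not found them used as they are here. The
contribution is the proof, and not the order of the redundancy: under
regularity conditions, Zhang, Yang and Wei \cite{zyw} showed by a much finer
analysis that the best block codes have distortion redundancy of order
$(\log\ell)/\ell$.

Section~\ref{s:alg} describes the algorithm, Section~\ref{s:res} states
the results, and Section~\ref{s:con} concludes. All proofs are in the
appendix.

\section{The HYB algorithm}
\label{s:alg}

\subsection{The setting}

The source $\{X_n\}$ is i.i.d.\ with known distribution $P$ on a finite
alphabet $A$. After discarding letters of probability zero, we have
$p=\min_xP(x)>0$. The reproduction alphabet $\Ahat$ is finite, and the
distortion measure $\rho:A\times\Ahat\to[0,\infty)$ satisfies
$\min_y\rho(x,y)=0$ for every $x$. Write $\rmax=\max_{x,y}\rho(x,y)$ and,
$$\rho_n(x_1^n,y_1^n)=\frac1n\sum_{t=1}^n\rho(x_t,y_t).$$
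Logarithms are to base 2.

The rate-distortion function $R(D)$ is the minimum of $I(X;Y)$ over all
channels $W(y|x)$ with $E\rho(X,Y)\leq D$, where $X\sim P$. We assume that
$\Dmax=\min_yE\rho(X,y)$ is positive. We use the standard facts
\cite{berger} that the minimum is attained, and that on $[0,\Dmax]$ the
function $R$ is continuous, convex and strictly decreasing, with
$R(\Dmax)=0$. Throughout, a target $D\in(0,\Dmax)$ is fixed, and,
$$\hat{\gamma}=\min\{1,\,2(R(D/2)-R(D))\}.$$

\subsection{The algorithm}

HYB has two parameters, $\gamma\in(0,\hat{\gamma})$ and an integer
$\ell\geq1$. Put $R=R(D)+\gamma$, and define $\Dbar\in(D/2,D)$ by,
$$R(\Dbar)=R(D)+\gamma/2.$$
Let $W^*$ be a channel attaining $R(\Dbar)$, and let $Q^*$ be its output
distribution. With $J=\lfloor2^{\ell R}\rfloor$, the encoder and decoder
share a database $Y_1^{J+\ell-1}$ of i.i.d.\ $Q^*$ letters, independent of
the source.

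A message of length $n=k\ell$ is cut into $k$ sub-blocks of length $\ell$.
For each of them, the encoder sends the index $i\in\{1,\ldots,J\}$ of a
window $Y_i^{i+\ell-1}$ with the least distortion, and the decoder outputs
that window. The rate is $(\log J)/\ell\leq R$ bits/symbol.\footnote{If
each index must occupy a whole number of bits, take
$J=2^{\lfloor\ell R\rfloor}$ instead. The proofs use only
$2^{\ell R-1}\leq J\leq2^{\ell R}$, so they cover both conventions.}
The expected distortion, averaged over both the message and the database,
is the same for every $k$, and equals,
$$\Delta=E\Big[\min_{1\leq i\leq J}\rho_\ell(X_1^\ell,Y_i^{i+\ell-1})\Big].$$

In measuring time, the database is taken as given, and table look-ups and
arithmetic operations have unit cost. Encoding a sub-block takes
$O(J\ell)$ operations. Decoding it consists of reading at most
$\ell(R(D)+1)+1$ bits and copying $\ell$ letters. Hence, per symbol,
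\begin{equation}
\mbox{encoding time}=O\big(2^{\ell(R(D)+1)}\big),
\qquad
\mbox{decoding time}=O(1),
\label{eq:time}
\end{equation}
with implied constants that do not depend on $\gamma$, $\ell$ or $n$.

\section{Compression and complexity}
\label{s:res}

All three theorems refer to the setting of Section~\ref{s:alg}. The
following constants depend only on $P$, $\rho$ and $D$:
$$\sigma=\sqrt{\log^2(1/p)+2},
\qquad
K=\frac{D/2}{R(D/2)-R(D)},$$
$$B=\rmax\Big(\frac{\sigma}{R(D)}+\frac{66}{p}\Big),
\qquad
T=\max\{1,(4B/K)^2\}.$$

\medskip

\noindent
{\bf Theorem 1. }{\sc [HYB Distortion] }
If $0<\gamma<\hat{\gamma}$ and $\ell\geq T/\gamma^2$, then the expected
distortion of HYB satisfies $\Delta\leq D-K\gamma/4$.

\medskip

The main theorem of \cite{gk} is a consequence.

\medskip

\noindent
{\bf Theorem 2. }{\sc [HYB Compression/Complexity Trade-off] }
Fix any $C>0$, and let,
$$\lambda_1=3(\Dmax-D),\qquad
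\lambda_2=\frac{R(D)+1}{C},\qquad
\hat{\epsilon}=\lambda_12^{-CT}.$$
For all $0<\epsilon<\hat{\epsilon}$ and $0<\gamma<\hat{\gamma}$, HYB with
sub-block length,
\begin{equation}
\ell=\left\lceil\frac{1}{C\gamma^2}\log\frac{3(\Dmax-D)}{\epsilon}\right\rceil,
\label{eq:ell}
\end{equation}
has rate at most $R(D)+\gamma$ bits/symbol and expected distortion less
than $D$, hence less than $D+\epsilon$. Moreover, with implied constants
independent of $\gamma$ and $\epsilon$:

-- Encoding takes time
$O\big((\lambda_1/\epsilon)^{\lambda_2/\gamma^2}\big)$ per symbol;

-- Decoding takes time $O(1)$ per symbol.

\medskip

\noindent
{\bf Remarks. }

1. Theorem~2 of \cite{gk} is the case,
$$C=\min\Big\{\frac{K^2}{8\Dmax^2},\,
\frac{1}{32(R'(D/2)\Dmax)^2},\,\frac14\Big\}.$$
That theorem asserts the existence of some $\hat{\epsilon}>0$. Our value of
$\hat{\epsilon}$ differs from the one used in the appendix of \cite{gk}.

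2. The parameter $\epsilon$ can be dispensed with. Taking
$\ell=\lceil T/\gamma^2\rceil$ in Theorem~1 gives expected distortion below
$D$ in encoding time $2^{O(1/\gamma^2)}$ per symbol.

3. Under the hypotheses of Theorem~1, some realization of the database has
mean distortion at most $D-K\gamma/4$. With that database fixed, the
distortions of the sub-blocks are i.i.d.\ and bounded. By the law of large
numbers, the probability that the overall distortion exceeds $D$ tends to
zero as $n\to\infty$. This recovers the excess-distortion claim in the
first remark after \cite[Theorem~2]{gk}.

\medskip

Letting $\ell$ grow slowly with $n$ gives \cite[Theorem~3]{gk}. Here, if
$\ell$ does not divide $n$, the leftover symbols are reproduced by a fixed
letter.

\medskip

\noindent
{\bf Theorem 3. }{\sc [HYB Near-Linear Complexity] }
For every increasing, unbounded function $g(n)$ there are parameters
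$\ell(n)$ and $\gamma(n)$ for which, as $n\to\infty$, the rate of HYB tends
to $R(D)$ and its expected distortion tends to $D$. The total encoding time
is $O(ng(n))$ and the total decoding time is $O(n)$.

\section{Conclusions}
\label{s:con}

For memoryless sources on finite alphabets, the performance guarantees of
HYB follow from one inequality for random codes, Lemma~1 below. Its proof
uses a stopping time, a second moment and rejection sampling. The stopping
rule and the sampler appear only in the analysis; the algorithm is
unchanged. Since only independent windows are used, the same proof applies
to the GVW scheme with a codebook of $J$ independent words. No attempt has
been made to optimize $T$, which is far too large to guide the choice of
$\ell$ in practice.

\section*{Appendix}

\subsection*{Proof of Theorem 1.}

We first bound the distortion of a codebook of independent words.

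\medskip

\noindent
{\bf Lemma 1. }
Let $(X,Z)$ have distribution $P(x)W(z|x)$, with $I=I(X;Z)>0$, and let $Q$
be the distribution of $Z$. If $U_1,\ldots,U_N$ are independent words with
distribution $Q^\ell$, independent of $X_1^\ell$, then,
$$E\Big[\min_{j\leq N}\rho_\ell(X_1^\ell,U_j)\Big]
\leq E\rho(X,Z)+\rmax\Big(\frac{\sigma}{I\sqrt{\ell}}
+\frac{2^{\ell I}}{pN}\Big).$$

\noindent
{\em Proof. }
Let $(X_t,Z_t)$, $1\leq t\leq\ell$, be i.i.d.\ copies of $(X,Z)$, and put,
$$\iota_t=\log\frac{W(Z_t|X_t)}{Q(Z_t)},
\qquad S_t=\iota_1+\cdots+\iota_t,\qquad S_0=0.$$
Then $E\iota_t=I$. Since $Q(z)\geq pW(z|x)$, we have
$\iota_t\leq\log(1/p)$. Also $E2^{-\iota_t}\leq1$, and $s^2\leq2\cdot2^s$
for $s\geq0$, so that
$E\iota_t^2\leq\log^2(1/p)+2E2^{-\iota_t}\leq\sigma^2$.

Let $\tau$ be the first $t\leq\ell$ with $S_t\geq\ell I$, and let
$\tau=\ell$ if there is none. Form the word $\tilde{Z}_1^\ell$ by keeping
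$Z_1^\tau$ and replacing the remaining $\ell-\tau$ letters by fresh
i.i.d.\ $Q$ letters.

\smallskip

{\em Few letters are replaced.} The event $\{\tau<t\}$ is independent of
$\iota_t$, which gives Wald's identity,
$$I\,E(\ell-\tau)
=\sum_{t=1}^\ell E\big[\iota_t\,{\mathbb I}_{\{\tau<t\}}\big]
=E(S_\ell-S_\tau).$$
Either $\tau=\ell$ or $S_\tau\geq\ell I$, so the right side is at most
$E|S_\ell-\ell I|\leq\sigma\sqrt{\ell}$. Each replaced letter adds at most
$\rmax/\ell$ to the distortion, and therefore,
\begin{equation}
E\rho_\ell(X_1^\ell,\tilde{Z}_1^\ell)
\leq E\rho(X,Z)+\frac{\rmax\,\sigma}{I\sqrt{\ell}}.
\label{eq:few}
\end{equation}

{\em The likelihood ratio is bounded.} Let $V(z|x)$ be the probability that
$\tilde{Z}_1^\ell=z$ given $X_1^\ell=x$. As $\tau$ is a stopping time and
the first $\tau$ letters are kept, the pair $(x,z)$ determines $\tau$ and
$S_\tau$. Since $S_{\tau-1}<\ell I$, we have $S_\tau\leq\ell I+\log(1/p)$.
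Thus, whenever $V(z|x)>0$,
$$V(z|x)=\prod_{t\leq\tau}W(z_t|x_t)\prod_{t>\tau}Q(z_t)
=2^{S_\tau}Q^\ell(z)\leq MQ^\ell(z),
\qquad M:=2^{\ell I}/p.$$

{\em Rejection sampling.} Given $X_1^\ell=x$, accept each $U_j$
independently with probability $V(U_j|x)/(MQ^\ell(U_j))\leq1$. The
probability that $U_j$ equals $z$ and is accepted is $V(z|x)/M$. So no word
is accepted with probability $(1-1/M)^N\leq e^{-N/M}\leq M/N$, and,
conditionally on some word being accepted, the first such word has
distribution $V(\cdot|x)$. The nearest word is at least as close to $x$ as
that one. Averaging over $x$,
$$E\Big[\min_{j\leq N}\rho_\ell(X_1^\ell,U_j)\Big]
\leq E\rho_\ell(X_1^\ell,\tilde{Z}_1^\ell)+\rmax\frac{M}{N},$$
and (\ref{eq:few}) completes the proof.
\qed

The windows starting at the positions $1,\ell+1,2\ell+1,\ldots$ not
exceeding $J$ are disjoint, hence independent, and there are
$N=\lceil J/\ell\rceil\geq2^{\ell R}/(2\ell)$ of them. Apply Lemma~1 to
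these windows with $W=W^*$, for which $E\rho(X,Z)\leq\Dbar$ and
$I=R-\gamma/2\geq R(D)$. This gives,
$$\Delta\leq\Dbar+\rmax\Big(\frac{\sigma}{R(D)\sqrt{\ell}}
+\frac{2}{p}\,\ell\,2^{-\ell\gamma/2}\Big).$$
Because $T\geq1$ we have $\ell\gamma\geq\sqrt{\ell}$, and because
$\max_{s\geq0}s^32^{-s/2}=(6/(e\ln2))^3<33$, it follows that
$\ell\,2^{-\ell\gamma/2}\leq33/\sqrt{\ell}$. Hence,
$$\Delta\leq\Dbar+B/\sqrt{\ell}\leq\Dbar+B\gamma/\sqrt{T}
\leq\Dbar+K\gamma/4.$$
Finally, the convex function $R$ lies below its chord over $[D/2,D]$, whose
slope is $-1/K$. So $\gamma/2=R(\Dbar)-R(D)\leq(D-\Dbar)/K$, that is,
$\Dbar\leq D-K\gamma/2$.
\qed

\subsection*{Proof of Theorem 2.}

The rate bound holds by construction. For $\epsilon<\hat{\epsilon}$ we have
$\log(\lambda_1/\epsilon)>CT$, so (\ref{eq:ell}) gives
$\ell\geq T/\gamma^2$, and $\Delta<D$ by Theorem~1. It also gives,
$$2^{\ell(R(D)+1)}\leq2^{R(D)+1}(\lambda_1/\epsilon)^{\lambda_2/\gamma^2},$$
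and the time bounds follow from (\ref{eq:time}).
\qed

\subsection*{Proof of Theorem 3.}

For large $n$, take,
$$\ell(n)=\left\lfloor\frac{\log\min\{g(n),n\}}{R(D)+1}\right\rfloor,
\qquad
\gamma(n)=\sqrt{T/\ell(n)}.$$
Then $\ell(n)\to\infty$, $\ell(n)/n\to0$ and $\gamma(n)\to0$, so the rate
tends to $R(D)$. The time bounds follow from (\ref{eq:time}). By Theorem~1,
the expected distortion is eventually at most $D+\rmax\ell(n)/n$, where the
second term accounts for the leftover symbols.

For the lower bound, recall Shannon's converse \cite{shannon,berger}: a
block code of rate $r$ and expected distortion $d$ satisfies $r\geq R(d)$.
Applied to each realization of the database, it shows that the expected
distortion is at least the solution $d_n$ of $R(d_n)=R(D)+\gamma(n)$, and
$d_n\to D$.
\qed

\begin{thebibliography}{99}

\bibitem{berger}
T.~Berger.
{\em Rate Distortion Theory: A Mathematical Basis for Data Compression}.
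Prentice-Hall, 1971.

\bibitem{ef}
N.~Elkayam and M.~Feder.
One shot approach to lossy source coding under average distortion
constraints. arXiv:2001.03983, 2020.

\bibitem{gk}
C.~Gioran and I.~Kontoyiannis.
Lossy compression in near-linear time via efficient random codebooks and
databases. arXiv:0904.3340, 2009. Journal version: Complexity-compression
tradeoffs in lossy compression via efficient random codebooks and
databases. {\em Probl. Peredachi Inf.}, 48(4):88--108, 2012.

\bibitem{gvw}
A.~Gupta, S.~Verd\'{u}, and T.~Weissman.
Achievable complexity-performance tradeoffs in lossy compression.
{\em Probl. Peredachi Inf.}, 48(4):62--87, 2012. Conference version:
Rate-distortion in near-linear time. {\em Proc. IEEE ISIT}, 2008.

\bibitem{hjmr}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan.
The communication complexity of correlation.
{\em IEEE Trans. Inform. Theory}, 56(1):438--449, 2010.

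\bibitem{kv}
V.~Kostina and S.~Verd\'{u}.
Fixed-length lossy compression in the finite blocklength regime.
{\em IEEE Trans. Inform. Theory}, 58(6):3309--3338, 2012.

\bibitem{ppv}
Y.~Polyanskiy, H.V. Poor, and S.~Verd\'{u}.
Feedback in the non-asymptotic regime.
{\em IEEE Trans. Inform. Theory}, 57(8):4903--4925, 2011.

\bibitem{shannon}
C.E. Shannon.
Coding theorems for a discrete source with a fidelity criterion.
{\em IRE Nat. Conv. Rec.}, part 4:142--163, 1959.

\bibitem{scp}
E.C. Song, P.~Cuff, and H.V. Poor.
The likelihood encoder for lossy compression. arXiv:1408.4522, 2014.

\bibitem{vn}
J.~von Neumann.
Various techniques used in connection with random digits.
{\em Nat. Bur. Standards Appl. Math. Ser.}, 12:36--38, 1951.

\bibitem{wald}
A.~Wald.
{\em Sequential Analysis}. Wiley, 1947.

\bibitem{zyw}
Z.~Zhang, E.-H. Yang, and V.K. Wei.
The redundancy of source coding with a fidelity criterion -- Part I: Known
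statistics. {\em IEEE Trans. Inform. Theory}, 43(1):71--91, 1997.

\end{thebibliography}

\end{document}
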